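\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumerate,geometry}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\Ebb{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\bI{\mathbf{I}}
\def\rd{\mathrm{d}}

\begin{document}
\title{\large\textbf{The Price of the Schr\"odinger-F\"ollmer Drift:\\
Sharp Query Complexity of Sampling a Mixture of $k$ Gaussians}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian mixtures are the standard test for samplers of multimodal distributions. The Schr\"odinger-F\"ollmer sampler handles them in a number of steps that depends neither on the dimension nor on the number of components, but its drift is computed from the mixture parameters. We determine the cost when only the unnormalized density is available. Consider $k$ unit-covariance components in $\R^p$ with means in a ball of radius $R$, and allow any fixed or inverse-polynomial tolerance in the log-density. For all $k$, $R$ and $p$, the optimal number of evaluations is
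\[
\max_{1\le n\le k}\Big[1-\Big(1-\frac{2\log n}{R^2}\Big)\big(1-n^{-2/p}\big)\Big]^{-p/2}
\]
up to factors polynomial in $p$ and $R$. This is at most $k$ and can be exponentially smaller. It is attained by an explicit derivative-free algorithm that needs no condition on the weights or on the separation of the means. For exact mixtures evaluated with infinite precision, we prove the same exponent to first order whenever the cost is superpolynomial in $R$ and subexponential in $R^2$, and up to a constant factor in the exponential range.

\vspace{0.4cm}\noindent{\bf KEY WORDS}: Gaussian mixture, Query complexity, Rate-distortion bound, Schr\"odinger-F\"ollmer diffusion, Unnormalized distribution.
\end{abstract}

\section{Introduction}
Drawing a sample from a density $\mu\propto e^{-V}$ by evaluating $V$ is a basic task of computational statistics, and it is especially difficult when $\mu$ has many modes. The model case is the mixture
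\begin{equation}\label{mix}
\mu=\sum_{j=1}^k\theta_jN(\alpha_j,\bI_p),\qquad \|\alpha_j\|\le R,
\end{equation}
whose weights $\theta_j$ and means $\alpha_j$ are unknown to the sampler. Any known common covariance reduces to \eqref{mix} by a linear change of variables.

\citet{huang} proposed the Schr\"odinger-F\"ollmer sampler (SFS), which discretizes a diffusion that reaches $\mu$ at time one. In their experiments it recovers mixtures on which several Markov chain methods lose most of the modes. For \eqref{mix} it needs only $O(R^2)$ steps, whatever $k$ and $p$ are. However, the drift in those experiments is given by a formula in the mixture parameters, whereas the Markov chains see only $V$ and $\nabla V$. This leaves the question of what the drift, or a sample, costs when it must be obtained from $V$.

Two kinds of upper bound are known. Simulated tempering takes time polynomial in $p$, $R$ and $1/\min_j\theta_j$ \citep{glr}. The refined bounds of \citet{zhou} are at least quadratic in $1/\min_j\theta_j$, and hence in $k$. On the other hand, \eqref{mix} is an $R$-Lipschitz tilt of the standard Gaussian, and such tilts can be sampled with $O(Re^{R^2/8})$ evaluations \citep{vence}. Neither bound gives the complexity of the problem, which turns out to depend on $k$, $R$ and $p$ jointly. Define
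\begin{equation}\label{exponent}
\Phi(\tau,u)=-\frac p2\log\big(1-\tau+\tau e^{-2u/p}\big),\qquad
\cE=\cE(k,R,p)=\max_{0\le u\le\kappa}\Phi\Big(1-\frac{2u}{R^2},\,u\Big),
\end{equation}
where $\kappa=\min\{\log k,R^2/2\}$. The quantity displayed in the abstract is $e^{\cE}$, with $n=e^u$ real.

This paper makes the following contributions.
\begin{enumerate}[(i)]
\item We give an algorithm that samples to total variation error $\varepsilon$ from $\mathrm{poly}(R,1/\varepsilon)\,e^{\cE}$ values of $V$. It applies to every target whose log-density is uniformly within $1$ of that of a mixture \eqref{mix}; see Theorem \ref{th1}.

\item We prove that no adaptive randomized algorithm does better. For any tolerance $\delta\in(0,1]$ in the log-density, order $\delta^2e^{\cE}/(p^2R)$ queries are necessary, even if a query returns all derivatives of $V$; see Theorem \ref{th2}. The two bounds match up to polynomial factors for all $k$, $R$ and $p$.

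\item We show that the difficulty persists for $\delta=0$, where the density is analytic and algebraic cancellations are available. Sampling an exact mixture, or estimating its Schr\"odinger-F\"ollmer drift at a single point, takes at least $e^{(1-o(1))\cE}$ exact evaluations of $V$ and $\nabla V$ whenever $\log R\ll\cE\ll R^2$; see Theorem \ref{th3}.
\end{enumerate}

Section \ref{method} describes the model and the algorithm. Section \ref{compare} compares $e^{\cE}$ with the known bounds. Section \ref{theory} states the theorems, Section \ref{related} discusses related work, and Section \ref{conclusion} concludes. The proofs are in the appendix.

We use the following notation. The Euclidean norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. We write $\gamma=N(0,\bI_p)$, and $\psi_y(x)=\exp(\langle x,y\rangle-\|y\|^2/2)$ for the density of $N(y,\bI_p)$ with respect to $\gamma$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Throughout, $k\ge2$ and $R\ge2$.

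\section{Sampling along an envelope of the Schr\"odinger-F\"ollmer path}\label{method}

\subsection{Background on the diffusion for Gaussian mixtures}
The mixture \eqref{mix} has density $f=\sum_j\theta_j\psi_{\alpha_j}$ with respect to $\gamma$. Its Schr\"odinger-F\"ollmer diffusion is $\rd X_t=b(X_t,t)\,\rd t+\rd B_t$ with $X_0=0$, where
\[
b(x,t)=\nabla_x\log\sum_j\theta_j\exp\big(\langle x,\alpha_j\rangle-t\|\alpha_j\|^2/2\big).
\]
The following facts are standard; see \citet{lehec} for the martingale property behind them.

\begin{proposition}\label{sfs}
For $s\in(0,1]$, the law of $X_{s^2}/s$ has density $f_s=\sum_j\theta_j\psi_{s\alpha_j}$ with respect to $\gamma$. The output $Y$ of the Euler-Maruyama scheme with $n$ equal steps satisfies $\mathrm{KL}(\mu\,\|\,\mathrm{Law}(Y))\le R^2/(2n)$.
\end{proposition}

Thus $(f_s)_{0\le s\le1}$ is a short path from $f_0=1$ to $f_1=f$. Its intermediate densities cannot be evaluated directly from $V$.

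\subsection{The query model}
Put $g(x)=\exp(-V(x)+\|x\|^2/2)$, so that the target is $\mu\propto g\gamma$. For $\delta\in[0,1]$, we consider all continuously differentiable $V$ such that
\begin{equation}\label{cond}
|\log g(x)-\log f(x)-C_V|\le\delta,\qquad x\in\R^p, \tag{C1}
\end{equation}
for some $C_V\in\R$ and the density ratio $f$ of some mixture \eqref{mix}. Exact mixtures correspond to $\delta=0$. A tolerance of this form is part of the general setting of \citet{glr}.

An algorithm knows $k$, $R$, $p$ and $\delta$. It may be randomized and adaptive, and a query at $x$ returns $V(x)$ and $\nabla V(x)$ exactly. Let $Q_\delta(k,R,p)$ be the least $q$ for which some algorithm with at most $q$ queries has output law within total variation distance $1/4$ of $\mu$, for every $V$ satisfying \eqref{cond}.

\subsection{A computable envelope}
We dominate each $f_s$ by a power of a dilation of $f$. For $u\in[0,\kappa]$, let
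\[
\tau_u=1-2u/R^2,\qquad v_u=\tau_u+(1-\tau_u)e^{2u/p}.
\]
The function $u\mapsto\tau_u/\sqrt{v_u}$ is continuous and equals $1$ at $u=0$. We assign parameters $(u,v,\beta)$ to each $s\in(0,1)$ as follows.
\begin{enumerate}[(a)]
\item If $s\ge\tau_\kappa/\sqrt{v_\kappa}$, choose $u\in[0,\kappa]$ with $\tau_u/\sqrt{v_u}=s$. Otherwise take $u=\kappa$.
\item In both cases, set $v=\tau_u^2/s^2$ and $\beta=\tau_u/v$.
\end{enumerate}
Then $v\ge v_u\ge1$ and $0<\beta\le1$. For a positive function $\hat g$, define
\[
H_s[\hat g](z)=\big(e^u\,\hat g(\sqrt v\,z)\big)^\beta .
\]

\begin{proposition}\label{envelope}
For every mixture \eqref{mix} and every $s\in(0,1)$,
\[
f_s\le H_s[f]\quad\text{on }\R^p,\qquad \int H_s[f]\,\rd\gamma\le e^{\cE}.
\]
\end{proposition}

\subsection{The algorithm}
Let $N=\lceil3R\rceil$, $K=N^2$, $\varphi=\pi/(2N)$ and $s_i=i/K$. Given a multiple $\hat g$ of $g$, put
\begin{equation}\label{H}
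H=1+\hat g+\frac1{Ke^{\cE}}\sum_{i=1}^{K-1}H_{s_i}[\hat g].
\end{equation}
One value of $H$ costs $K$ values of $V$. The first two terms represent the ends of the path, and the sum connects them. Algorithm \ref{alg1} runs a lazy preconditioned Crank-Nicolson chain \citep{cotter} for the measure $H\gamma$. Algorithm \ref{alg2} finds a suitable multiple $\hat g$ and then extracts a sample by rejection.

\begin{algorithm}[H]
\caption{One run on the envelope}\label{alg1}
\begin{algorithmic}[1]
\STATE Input: $\hat g$, $T$. Define $H$ by \eqref{H} and draw $Z_0\sim\gamma$.
\FOR{$i=0,\ldots,T-1$}
\STATE Draw $\xi\sim\gamma$ and set $Z'=Z_i\cos\varphi+\xi\sin\varphi$.
\STATE Set $Z_{i+1}=Z'$ with probability $\frac12\min\{1,H(Z')/H(Z_i)\}$, and $Z_{i+1}=Z_i$ otherwise.
\ENDFOR
\STATE Output: $Z_T$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Sampler for $\mu\propto e^{-V}$}\label{alg2}
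\begin{algorithmic}[1]
\STATE Input: $V$, $T$, $M$.
\FOR{$\ell=0,\ldots,\lfloor R^2/2\rfloor$}
\STATE Set $\hat g=e^{2-\ell}g/g(0)$ and run Algorithm \ref{alg1} independently $M$ times.
\STATE If the average of $1/H(Z_T)$ is at least $1/400$, keep this $\hat g$ and leave the loop.
\ENDFOR
\FOR{$j=1,\ldots,M$}
\STATE Run Algorithm \ref{alg1} afresh. With probability $\hat g(Z_T)/H(Z_T)$, output $Z_T$ and stop.
\ENDFOR
\STATE Output: $0$.
\end{algorithmic}
\end{algorithm}

\section{Comparison with the known bounds}\label{compare}
The function $\Phi(\tau,\cdot)$ vanishes at $0$, and its derivative
\begin{equation}\label{deriv}
\partial_u\Phi(\tau,u)=\frac{\tau}{\tau+(1-\tau)e^{2u/p}}
\end{equation}
is nonincreasing in $u$. Hence $\Phi(\tau,u)\le\tau u$. At a maximizer $u$ in \eqref{exponent} we therefore have $\cE\le\tau_uu\le u$, and also $e^{-2\cE/p}\ge1-\tau_u=2u/R^2$. It follows that
\begin{equation}\label{bounds}
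\cE\le\log k,\qquad \cE\le\frac{R^2}8,\qquad \cE\le\frac p2\log\frac{R^2}{2\cE}.
\end{equation}
Expanding \eqref{exponent} gives three limiting forms.
\begin{center}
\begin{tabular}{ll}
\toprule
Regime & Exponent $\cE$\\
\midrule
$\log k=o(R^2)$ and $\log k=O(p)$ & $(1-o(1))\log k$\\
$R^2=o(p)$ & $(1-o(1))(u-2u^2/R^2)$, \ $u=\min\{\log k,R^2/4\}$\\
$p=o(R^2)$ and $k$ unrestricted & $\frac p2\big[\log(R^2/p)-\log\log(R^2/p)+o(1)\big]$\\
\bottomrule
\end{tabular}
\end{center}
When $\log k$, $R^2$ and $p$ are proportional, none of these applies. For example, if $R^2=p$ and $k=e^{p/10}$, then $\cE\approx0.078\,p$. The bounds $k^2$ and $e^{R^2/8}$ have exponents $0.2\,p$ and $0.125\,p$. In this example a sample costs exponentially fewer evaluations than there are components.

The formula has a geometric meaning, which the proof of Theorem \ref{th2} makes precise. A component of weight $1/n$ at radius $r=(R^2-2\log n)^{1/2}$ has the same density at the origin as a component of weight one at radius $R$. About $n$ light components can be placed so that every direction has cosine at least $a=(1-n^{-2/p})^{1/2}$ with one of them. They conceal a heavy component at radius $R$ from every query whose cosine with it is below $ra/R$. The remaining directions have measure about $(1-r^2a^2/R^2)^{p/2}$.

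\section{Theoretical properties}\label{theory}

\subsection{Upper bound for Algorithm \ref{alg2}}
\begin{theorem}\label{th1}
Assume \eqref{cond} with $\delta\le1$, and let $0<\varepsilon\le1/2$. Take $T=\lceil CK^2e^{\cE}/\varepsilon^2\rceil$ and $M=\lceil C\log(R/\varepsilon)\rceil$ with $C$ large enough. Then the output of Algorithm \ref{alg2} is within total variation distance $\varepsilon$ of $\mu$, and the number of evaluations of $V$ is
\[
O\big(R^8\varepsilon^{-2}\log(R/\varepsilon)\;e^{\cE(k,R,p)}\big).
\]
\end{theorem}

\begin{remark}
The implied constant is absolute, so $p$ and $k$ enter only through $\cE$. Once the parameters $(u,v,\beta)$ are tabulated, each evaluation is accompanied by $O(p)$ arithmetic operations.
\end{remark}

\begin{remark}
As for SFS, no ergodicity estimate is used. We do not show that Algorithm \ref{alg1} is near equilibrium at time $T$. We show that the density of its law with respect to $H\gamma$ is nearly constant in $L^1(\mu)$, which is all that the rejection step requires.
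\end{remark}

\subsection{A matching lower bound}
\begin{theorem}\label{th2}
For all $k$, $R$, $p$ and all $\delta\in(0,1]$,
\[
1+Q_\delta(k,R,p)\ge\frac{c\,\delta^2}{p^2R}\;e^{\cE(k,R,p)}.
\]
This remains true if a query at $x$ returns the germ of $V$ at $x$. Together with Theorem \ref{th1}, it gives
\[
\big|\log\big(1+Q_\delta(k,R,p)\big)-\cE(k,R,p)\big|\le C\log(pR/\delta).
\]
\end{theorem}

\begin{remark}
The same proof applies when the target is exactly a mixture \eqref{mix} and the evaluations of $V$ carry an error of at most $\delta$.
\end{remark}

\subsection{Exact mixtures and exact evaluations}
When $\delta=0$, every component affects every answer, and the truncation used for Theorem \ref{th2} is not available. Cancellation is also a real possibility. If the light components all have radius $r$, the operator $\Delta-r^2$ removes all of them from $f$ at once. We therefore use a different construction.

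\begin{theorem}\label{th3}
For all $k$, $R$ and $p$,
\[
1+Q_0(k,R,p)\ge cR^{-5}e^{\omega\cE},\qquad
\omega=\max\Big\{\frac1{40},\ 1-\frac8{\log(R^2/(2\cE))}\Big\}.
\]
The same bound holds for algorithms that, for every mixture \eqref{mix}, return a point within distance $1$ of the drift $b(0,0)$ with probability at least $3/4$.
\end{theorem}

\begin{remark}
By Theorems \ref{th1} and \ref{th3}, $\log Q_0=(1+o(1))\cE$ whenever $\log R=o(\cE)$ and $\cE=o(R^2)$. For instance, if $R^2=p$ and $k$ is superpolynomial but subexponential in $p$, then $Q_0=k^{1+o(1)}$. By Proposition \ref{sfs}, $O(p)$ evaluations of the drift suffice for the same targets.
\end{remark}

\section{Related work}\label{related}
\citet{huang} and \citet{jiao} bound the error of SFS with a Monte Carlo drift. Their constants depend on Lipschitz constants and a lower bound for $f$. \citet{wang} and \citet{kaneko} give total variation bounds. \citet{vacher} show that a reverse diffusion with estimated scores samples general Gaussian mixtures with polynomially many queries in fixed dimension. Theorems \ref{th2} and \ref{th3} apply to every estimator of the drift that is built from evaluations of $V$ and $\nabla V$.

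\citet{glr} and \citet{zhou} treat mixtures of translates of any well-conditioned log-concave density, which is a larger class than ours. Comparing a power of a mixture with a mixture of powers, and splitting a Dirichlet form over the components, are ideas from \citet{glr}. Their comparison is two-sided and costs powers of $1/\min_j\theta_j$. We use one side only, optimize the power together with a dilation, and bound the resulting mass by the rate-distortion argument of \citet{shannon}.

\citet{vence} proves that the dimension-free complexity of general $L$-Lipschitz tilts is $\Theta(Le^{L^2/8})$, even for exact sampling. That paper also runs a reversible chain on a sum of the Gaussian and the target, and calibrates the unknown constant from the mass carried by each part. Our envelope adds the intermediate terms through which $k$ and $p$ enter. The rotation in Lemma \ref{path} goes back to Maurey and Pisier \citep{pisier}.

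Hiding a mode where it is dominated is the method of \citet{glr} for approximate mixtures with unequal covariances. \citet{he} and \citet{vence} hide modes in larger nonparametric classes. The covering by equal-covariance components in Theorem \ref{th2} is what produces the matching exponent. Matrix-vector queries enter the lower bounds of \citet{chewi} for a single Gaussian, and likelihood arguments for adaptive matrix-vector queries appear in \citet{simchowitz}. In Theorem \ref{th3} the matrix arises from placing the means on a sumset, and the sphere construction of \citet{behrend} keeps that sumset small.

\section{Conclusion}\label{conclusion}
We have determined, up to polynomial factors, the number of density evaluations needed to sample a Gaussian location mixture specified to a fixed or inverse-polynomial tolerance. The upper bound comes from a rate-distortion inequality along the Schr\"odinger-F\"ollmer path, and the lower bound from a covering of the sphere. They agree for every number of components, radius and dimension.

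Some questions remain. For $\delta=0$ and $\cE$ of order $R^2$, our bounds give the exponent only up to a constant factor, and we do not know whether infinite precision can lower it. We have not optimized the polynomial factors, so the results do not describe the complexity precisely when $e^{\cE}$ is itself a small polynomial. It would also be useful to make the dependence on $1/\varepsilon$ logarithmic, as it is in \citet{zhou}.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{sfs}}
\begin{proof}
Let $J$ have law $(\theta_j)$, let $W$ be an independent Brownian motion, and set $X_t=t\alpha_J+W_t$. Bayes' formula gives $b_t:=b(X_t,t)=\Ebb[\alpha_J\mid X_r,\,r\le t]$. Hence $X$ solves the equation in its own filtration, and the first claim follows. The process $b_t$ is a martingale bounded by $R$. By Girsanov's theorem, the relative entropy is at most
\[
\frac12\sum_{i<n}\int_{i/n}^{(i+1)/n}\Ebb\|b_t-b_{i/n}\|^2\,\rd t
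\le\frac1{2n}\sum_{i<n}\big(\Ebb\|b_{(i+1)/n}\|^2-\Ebb\|b_{i/n}\|^2\big)\le\frac{R^2}{2n}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{envelope}}
\begin{lemma}\label{moment}
Let $f=\sum_{j=1}^k\theta_j\psi_{\alpha_j}$, and let $\beta,v>0$ satisfy $\tau:=\beta v\le1$. Then
\[
\log\int f(\sqrt v\,z)^\beta\,\gamma(\rd z)\le\max_{0\le u\le\log k}\{\Phi(\tau,u)-\beta u\}.
\]
\end{lemma}
\begin{proof}
Denote the integral by $m$ and the density of $N(0,v\bI_p)$ by $\phi_v$. Let $X$ have density $f^\beta\phi_v/m$. Given $X$, let $J$ have probabilities $\pi_j(X)=\theta_j\psi_{\alpha_j}(X)/f(X)$. The mutual information $u=I(X;J)$ lies in $[0,\log k]$. Since $\log f$ is Lipschitz, all moments and differential entropies $h(\cdot)$ below are finite.

By definition of $\pi_J$,
\[
\log f(X)=\tfrac12\|X\|^2-\tfrac12\|X-\alpha_J\|^2-\log\big(\pi_J(X)/\theta_J\big),
\]
and the last logarithm has mean $u+\mathrm{KL}(\mathrm{Law}(J)\,\|\,\theta)\ge u$. Define $w>0$ by $h(X)=\frac p2\log(2\pi e\,vw)$. Then
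\begin{align*}
\log m&=\beta\,\Ebb\log f(X)+\Ebb\log\phi_v(X)+h(X)\\
&\le-\beta u-\frac{(1-\tau)\Ebb\|X\|^2+\tau\,\Ebb\|X-\alpha_J\|^2}{2v}+\frac p2(1+\log w).
\end{align*}
The isotropic Gaussian maximizes entropy for a given second moment. Also, $h(X-\alpha_J)\ge h(X\mid J)=h(X)-u$. Therefore
\[
\Ebb\|X\|^2\ge pvw,\qquad \Ebb\|X-\alpha_J\|^2\ge pvw\,e^{-2u/p}.
\]
With $D=1-\tau+\tau e^{-2u/p}$, we obtain
\[
\log m\le-\beta u+\frac p2(1+\log w-wD)\le-\beta u-\frac p2\log D=\Phi(\tau,u)-\beta u.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{envelope}]
Write $\tau=\tau_u$. The parameters satisfy $s=\beta\sqrt v$, $s^2=\beta\tau$ and $(1-\tau)R^2/2=u$. For $\|y\|\le R$,
\[
\psi_{sy}(z)=\psi_y(\sqrt v\,z)^\beta\,e^{\beta(1-\tau)\|y\|^2/2}\le\big(e^u\psi_y(\sqrt v\,z)\big)^\beta.
\]
Averaging over the components and using the concavity of $x\mapsto x^\beta$ gives $f_s\le H_s[f]$.

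Next, $u$ maximizes the concave function $u'\mapsto\Phi(\tau,u')-\beta u'$ on $[0,\log k]$. Indeed, by \eqref{deriv} its derivative at $u$ is $\tau/v_u-\tau/v$. In the first case of (a), $v=v_u$ and this is zero. In the second case it is positive, and $\tau_\kappa>0$ forces $u=\kappa=\log k$. Lemma \ref{moment} now gives
\[
\log\int H_s[f]\,\rd\gamma\le\beta u+\Phi(\tau,u)-\beta u\le\cE.\qedhere
\]
\end{proof}

\subsection{Preliminary lemma for Theorem \ref{th1}}
Let $\gamma_2$ be the law of $(Z,Z\cos\varphi+Z'\sin\varphi)$ for independent $Z,Z'\sim\gamma$. This law is symmetric. For $W\ge0$ and bounded measurable $h$, put
\[
\mathcal D_W(h)=\int\min\{W(x),W(x')\}\,(h(x)-h(x'))^2\,\gamma_2(\rd x,\rd x'),\qquad \bar h=\int h\,\rd\gamma .
\]

\begin{lemma}\label{path}
If $W\ge\sum_{i=0}^Kf_{s_i}$, then $\int|h-\bar h|\,f\,\rd\gamma\le2\sqrt{K\,\mathcal D_W(h)}$.
\end{lemma}
\begin{proof}
Since $K\ge N$ and $K\equiv N\pmod 2$, there are angles $\vartheta_0=0,\vartheta_1,\ldots,\vartheta_K=\pi/2$ with $|\vartheta_{i+1}-\vartheta_i|=\varphi$. Fix $y$ with $\|y\|\le R$ and put
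\[
U_i=s_iy+Z\cos\vartheta_i+Z'\sin\vartheta_i .
\]
Then $U_0\sim\gamma$ and $U_K\sim N(y,\bI_p)$ are independent. The vector $(U_{i+1}-U_i\cos\varphi)/\sin\varphi$ is independent of $U_i$ and has law $N(d_i,\bI_p)$, where $d_i=(s_{i+1}-s_i\cos\varphi)\,y/\sin\varphi$. Thus $(U_i,U_{i+1})$ has density
\[
L(x,x')=\psi_{s_iy}(x)\,\psi_{d_i}\Big(\frac{x'-x\cos\varphi}{\sin\varphi}\Big)
\]
with respect to $\gamma_2$, and $\int L^2/\psi_{s_iy}(x)\,\rd\gamma_2=e^{\|d_i\|^2}$. Since $\sin\varphi\ge1/N$,
\[
\|d_i\|\le NR\,(1/K+\varphi^2/2)=(1+\pi^2/8)R/N\le3/4 .
\]
So this integral is at most $2$. Exchanging $i$ and $i+1$ gives $\int L^2/\psi_{s_{i+1}y}(x')\,\rd\gamma_2\le2$ in the same way. The function $m_{i,y}(x,x')=\min\{\psi_{s_iy}(x),\psi_{s_{i+1}y}(x')\}$ therefore satisfies $\int L^2/m_{i,y}\,\rd\gamma_2\le4$. By the Jensen and Cauchy-Schwarz inequalities,
\[
\int|h-\bar h|\,\psi_y\,\rd\gamma\le\Ebb|h(U_K)-h(U_0)|
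\le2\sum_{i<K}\Big(\int m_{i,y}\,(h(x)-h(x'))^2\,\rd\gamma_2\Big)^{1/2}.
\]
Take $y=\alpha_j$, average with weights $\theta_j$, and apply the Cauchy-Schwarz inequality to the sum over $(i,j)$. The lemma follows because $\sum_{i<K}\sum_j\theta_jm_{i,\alpha_j}(x,x')\le\min\{W(x),W(x')\}$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
\begin{proof}
\emph{Step 1: one run.} The kernel $P$ of Algorithm \ref{alg1} is reversible for the finite measure $H\gamma$. It is lazy, so its spectrum on $L^2(H\gamma)$ lies in $[0,1]$, and $\langle h,(I-P)h\rangle=\mathcal D_H(h)/4$. The law of $Z_T$ is $hH\gamma$, where $h=P^T(1/H)$ takes values in $[0,1]$. Since $H\ge1$, the function $1/H$ has norm at most $1$ in $L^2(H\gamma)$. The spectral theorem gives
\[
\mathcal D_H(h)\le4\max_{0\le\lambda\le1}\lambda^{2T}(1-\lambda)\le2/T .
\]
Since $P^T$ is positive semidefinite and fixes the constants, we also have
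\begin{equation}\label{hbar}
\Ebb[1/H(Z_T)]=\bar h=\langle1/H,P^T(1/H)\rangle\ge\Big(\int H\,\rd\gamma\Big)^{-1}.
\end{equation}
Suppose that $\hat g\ge f$. By Proposition \ref{envelope}, Lemma \ref{path} applies to $W=Ke^{\cE}H$. Condition \eqref{cond} implies $\mu\le e^2f\gamma$. Hence, by the choice of $T$,
\begin{equation}\label{flat}
\int|h-\bar h|\,\rd\mu\le2e^2K\sqrt{2e^{\cE}/T}\le\varepsilon/3600 .
\end{equation}

\emph{Step 2: calibration.} We have $e^{-R^2/2}\le f(0)\le1$, so $\ell_*=\lfloor-\log f(0)\rfloor$ lies in the range of the first loop. By \eqref{cond}, the function used in round $\ell$ satisfies
\[
e^{-\ell}f/f(0)\le\hat g\le e^{4-\ell}f/f(0).
\]
Thus $\hat g\ge f$ for $\ell\le\ell_*$, and $\hat g\le e^5f$ for $\ell=\ell_*$. In round $\ell_*$, Proposition \ref{envelope} and $\beta\le1$ give $\int H\,\rd\gamma\le1+2e^5<300$. So $\bar h\ge1/300$ in that round, by \eqref{hbar}.

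By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon/3$ every average in the first loop is within $1/1200$ of its mean. On this event the loop stops at some $\ell\le\ell_*$ for which $\bar h\ge1/600$, and \eqref{flat} holds for this $\ell$.

\emph{Step 3: rejection.} Fix such an $\ell$. The accepted part of one trial has measure $h\hat g\gamma=(\int\hat g\,\rd\gamma)\,h\mu$, and $\int\hat g\,\rd\gamma\ge1$. Put $m=\int h\,\rd\mu$. By \eqref{flat}, $|m-\bar h|\le\varepsilon/3600$, so $m\ge1/720$. Each trial therefore succeeds with probability at least $1/720$, and all $M$ trials fail with probability at most $\varepsilon/3$. An accepted point has law $h\mu/m$. Its total variation distance from $\mu$ is
\[
\frac1{2m}\int|h-m|\,\rd\mu\le\frac{\varepsilon}{3600\,m}\le\frac\varepsilon5 .
\]
The three errors sum to less than $\varepsilon$. The number of evaluations is at most $1+(R^2/2+2)M(T+1)K$, which has the stated order.
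\end{proof}

\subsection{Preliminary lemma for Theorem \ref{th2}}
\begin{lemma}\label{caps}
Let $0<a<1$.
\begin{enumerate}[(i)]
\item A cap $\{\eta:\langle\eta,w\rangle\ge a\}$ of the unit sphere in $\R^p$, where $\|w\|=1$, has normalized measure at most $(1-a^2)^{(p-1)/2}$.
\item There is a set $\mathcal N$ of at most $C_0p^2(1-a^2)^{-p/2}$ unit vectors such that $\max_{w\in\mathcal N}\langle x,w\rangle\ge a\|x\|$ for all $x\in\R^p$. Here $C_0$ is an absolute constant.
\end{enumerate}
\end{lemma}
\begin{proof}
The convex hull of the cap lies in a ball of radius $\sqrt{1-a^2}$, and surface area is monotone on convex bodies. This proves (i).

Projecting the cap onto its base shows that its measure is at least $(1-a^2)^{(p-1)/2}/\sqrt{2\pi p}$. By Theorem 1.1 of \citet{bw}, for $d\ge3$ the sphere $S^d$ can be covered by caps of any prescribed angular radius less than $\pi/2$ so that no point is covered more than $400\,d\log d$ times. This proves (ii) for $p\ge4$. For $p\le3$, take a maximal set with pairwise angles at least $\arccos a$.
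\end{proof}

\subsection{Proof of Theorem \ref{th2}}
\begin{proof}
Let $u$ attain the maximum in \eqref{exponent}. Put
\[
\tau=\tau_u,\qquad \Lambda=(C_0+3)p^2,\qquad \ell=\log(50/\delta),\qquad \lambda=1-2\ell/R^2 .
\]
If $u\le\log\Lambda$, then $e^{\cE}\le\Lambda$. If $\lambda\le0$, then $e^{\cE}\le50/\delta$. In both cases the bound is trivial for small $c$. So assume that $u>\log\Lambda$ and $\lambda\in(0,1)$.

\emph{Step 1: the targets.} Define $a\in(0,1)$ by $\Lambda(1-a^2)^{-p/2}=e^u$, and take $\mathcal N$ from Lemma \ref{caps}. Then $|\mathcal N|+2\le e^u\le k$. Let $r=R\sqrt\tau$. For a unit vector $\eta$, set
\[
F(x)=1+e^{-u}\sum_{w\in\mathcal N}\psi_{rw}(x),\qquad G_\eta(x)=20\,\psi_{R\eta}(x).
\]
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1/2]$ and equals $1$ on $[1,\infty)$. Define
\[
g_\eta=F+G_\eta\,\chi\Big(\frac{G_\eta}{\delta F}\Big),\qquad \mu_\eta\propto g_\eta\gamma .
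\]
We have $g_\eta\le F+G_\eta\le(1+\delta)g_\eta$. Moreover, $(F+G_\eta)\gamma$ is a multiple of a mixture with at most $k$ components and means of norm at most $R$. Hence \eqref{cond} holds.

Outside the closed set $D_\eta=\{G_\eta\ge\delta F/2\}$ we have $g_\eta=F$. Since $\int F\,\rd\gamma\le2$ and $\int g_\eta\,\rd\gamma\ge10$, it follows that $\mu_\eta(D_\eta)\ge4/5$.

\emph{Step 2: a fixed point rarely lies in $D_\eta$.} Since $u+r^2/2=R^2/2$, the covering property gives, for every $x$,
\[
F(x)\ge\max\big\{1,e^{ra\|x\|-R^2/2}\big\}\ge e^{\lambda(ra\|x\|-R^2/2)} .
\]
If $R\langle x,\eta\rangle\le\lambda ra\|x\|$, then $G_\eta(x)/F(x)\le20e^{-(1-\lambda)R^2/2}=20e^{-\ell}<\delta/2$. Hence $x\in D_\eta$ implies $\langle x,\eta\rangle>a_0\|x\|$, where $a_0=\lambda a\sqrt\tau$. For uniformly distributed $\eta$, Lemma \ref{caps} bounds the probability of this event by $\nu=(1-a_0^2)^{(p-1)/2}$, whatever the norm of $x$.

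To estimate $\nu$, let $\zeta=\tau(1-e^{-2u/p})$, so that $(1-\zeta)^{p/2}=e^{-\cE}$. From $\zeta\le2u/p$ and $1-\zeta\ge2u/R^2$ we get $\zeta/(1-\zeta)\le R^2/p$. Using $1-\lambda^2\le4\ell/R^2$, we find
\[
1-a_0^2=1-\lambda^2\tau+\lambda^2\tau\Lambda^{2/p}e^{-2u/p}
\le\Lambda^{2/p}(1-\lambda^2\zeta)\le\Lambda^{2/p}(1-\zeta)\Big(1+\frac{4\ell}p\Big).
\]
Also, $1-a_0^2\ge1-\tau\ge R^{-2}$. Consequently,
\[
\nu\le R\Lambda e^{2\ell}e^{-\cE}\le Cp^2R\,\delta^{-2}e^{-\cE}.
\]

\emph{Step 3: adaptive algorithms.} Run a valid algorithm with $q$ queries on the input $g=F$. Its query points and its output are independent of $\eta$. If none of these at most $q+1$ points lies in $D_\eta$, then the run on $g_\eta$ with the same random bits sees the same germs and returns the same point, which is outside $D_\eta$. Thus, averaged over $\eta$, the output on $g_\eta$ lies in $D_\eta$ with probability at most $(q+1)\nu$. Validity requires this probability to be at least $4/5-1/4>1/2$. Hence $q+1\ge1/(2\nu)$.
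\end{proof}

\subsection{Preliminary lemmas for Theorem \ref{th3}}
Let $e_1,\ldots,e_n$ be the standard basis of $\R^n$. For an $n\times n$ matrix $L$, let $L^\circ$ be $L$ with its diagonal set to zero. For a subspace $U\subset\R^n$, let $\mathcal L(U)$ be the span of the matrices $e_jz^\top$ and $ze_j^\top$ with $z\in U$ and $j\le n$. We call an index $i$ \emph{hidden from $U$} if
\[
|L_{ii}|\le\tfrac12\|L^\circ\|_F\qquad\text{for all }L\in\mathcal L(U).
\]

\begin{lemma}\label{hidden}
If $\dim U\le q$, then all but at most $40q$ indices are hidden from $U$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $U$. Choose uniformly at random an index $i$ and disjoint sets $I_1,I_2$ of size $\lfloor(n-1)/2\rfloor$ that do not contain $i$.

Condition on $I=I_1\cup\{i\}$, so that $i$ is uniform in $I$ and $|I|\ge n/2$. Let $P$ be the orthogonal projection of $\R^I$ onto the row space of the matrix with columns $\Pi e_j$, $j\in I$. Its trace is at most $q$, so $P_{ii}\le1/10$ except with probability $20q/n$. In that case $x=e_i-Pe_i$, extended by zero, satisfies $\Pi x=0$ and $x_i=\|x\|^2=1-P_{ii}$. The vector $w_1=e_i-x/x_i$ is supported on $I_1$, and
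\[
e_i-w_1\perp U,\qquad \|w_1\|^2=P_{ii}/(1-P_{ii})\le1/9 .
\]
The same argument gives a vector $w_2$ supported on $I_2$. Both vectors exist except with probability $40q/n$.

When they exist, put $B=e_iw_2^\top+w_1e_i^\top-w_1w_2^\top$. The three terms have disjoint supports and zero diagonal, so $\|B\|_F^2\le19/81<1/4$. The matrix
\[
e_ie_i^\top-B=(e_i-w_1)(e_i-w_2)^\top
\]
is orthogonal to $\mathcal L(U)$. Hence $L_{ii}=\langle L,B\rangle=\langle L^\circ,B\rangle$ for $L\in\mathcal L(U)$, and $i$ is hidden. So a uniform index is hidden with probability at least $1-40q/n$.
\end{proof}

Let $A_0$ be an $n\times n$ matrix with zero diagonal and independent $N(m_n,1)$ entries elsewhere, where $m_n=3\sqrt{\log n}$. Put $A_i=A_0+e_ie_i^\top$.

\begin{lemma}\label{matrix}
Let $i$ be uniform on $\{1,\ldots,n\}$ and independent of $A_0$. An algorithm that makes $q$ adaptive queries $z\mapsto(A_iz,A_i^\top z)$ outputs $i$ with probability at most $1/4+(40q+1)/n$.
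\end{lemma}
\begin{proof}
We may assume that the algorithm is deterministic. After queries that span $U$, it knows exactly the values $\langle L,A\rangle$, $L\in\mathcal L(U)$, of its input $A$. Fix $i$. Modify the algorithm so that it aborts just before any query that would make $i$ no longer hidden from $U$. We compare the modified runs on $A_0$ and $A_i$.

Process the observed functionals one at a time, and apply Gram-Schmidt with respect to the form $\langle L^\circ,L'^\circ\rangle$. A residual with $L^\circ=0$ has $L_{ii}=0$, because $i$ is hidden. Its value is zero on both inputs, and we discard it. This leaves $L_1,L_2,\ldots\in\mathcal L(U)$, each determined by the earlier observations, with $L_1^\circ,L_2^\circ,\ldots$ orthonormal.

The transcript is a function of the numbers $\langle L_j,A-\Ebb A_0\rangle$. Given the past, the $j$th number has law $N(0,1)$ if $A=A_0$, and law $N((L_j)_{ii},1)$ if $A=A_i$. Applying the definition of a hidden index to $\sum_j(L_j)_{ii}L_j$ shows that $\sum_j(L_j)_{ii}^2\le1/4$ along every run. By the chain rule, the relative entropy between the two transcripts is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

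If the original algorithm outputs $i$, then the modified one outputs $i$ or aborts. Therefore
\[
\mathbb P_{A_i}(\text{output is }i)\le\tfrac14+\mathbb P_{A_0}(\text{output is }i)+\mathbb P_{A_0}(i\text{ is not hidden from the final }U),
\]
where all three probabilities refer to the original algorithm. Average over $i$ and use Lemma \ref{hidden}.
\end{proof}

\begin{lemma}\label{sumset}
There is an absolute constant $n_0$ with the following property. Let $n\ge\max\{n_0,R^2\}$, and let $S=\{y_1,\ldots,y_n\}\subset\R^p$ satisfy
\[
\|y_1\|=\cdots=\|y_n\|\le R/2,\qquad \|y_j-y_l\|^2\ge6\log n\quad(j\ne l).
\]
If $|S+S|\le k$, then each of the two tasks in Theorem \ref{th3} needs at least $n/100$ queries.
\end{lemma}
\begin{proof}
For a matrix $A$, put
\[
g_A(x)=\sum_{j,l}A_{jl}\,e^{\langle x,y_j+y_l\rangle}=z^\top Az,\qquad z_j=e^{\langle x,y_j\rangle}.
\]
Then $\nabla g_A(x)=\sum_jy_jz_j(Az+A^\top z)_j$. So one query of Lemma \ref{matrix} determines the value and the gradient of $V(x)=\|x\|^2/2-\log g_A(x)$. If $g_A(x)\le0$, we stop the simulation.

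With probability $1-o(1)$ as $n\to\infty$, all entries of $A_0$ lie in $[0,2m_n]$. On this event $g_{A_i}\gamma$ is a multiple of a mixture \eqref{mix} with means in $S+S$. Since
\[
\|y_j+y_l\|^2=4\|y_1\|^2-\|y_j-y_l\|^2,
\]
the pair $(j,l)$ contributes weight proportional to $(A_i)_{jl}\,e^{-\|y_j-y_l\|^2/2}$. This equals $1$ for $(i,i)$, and the other pairs contribute at most $n^2\cdot2m_n\cdot n^{-3}=2m_n/n$ in total.

A draw from $N(2y_i,\bI_p)$ is closer to $2y_i$ than to every other $2y_j$, except with probability at most $\sum_{j\ne i}e^{-\|y_i-y_j\|^2/2}\le n^{-2}$. Hence a sampler with error $1/4$ identifies $i$ with probability at least $3/4-o(1)$.

The drift $b(0,0)$ is the mean of the mixture. It is within $4Rm_n/n=o(1)$ of $2y_i$, since $n\ge R^2$. So an estimator with error at most $1$ also identifies $i$ with probability at least $3/4-o(1)$.

In both cases, Lemma \ref{matrix} gives $(40q+1)/n\ge1/2-o(1)$.
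\end{proof}

\subsection{Proof of Theorem \ref{th3}}
\begin{proof}
We may assume that $e^{\omega\cE}\ge CR^5$ for a large constant $C$, since otherwise the bound is trivial. Let $\Gamma=R/\sqrt{2\cE}$. Then $2\le\Gamma\le R$ and $\omega=\max\{1/40,\,1-4/\log\Gamma\}$. By \eqref{bounds}, $e^{\cE}\le k$ and $\cE\le p\log\Gamma$. It suffices to construct a set $S$ as in Lemma \ref{sumset} with $n\ge R^{-3}e^{\omega\cE}$.

\emph{Case 1: $\omega=1-4/\log\Gamma$.} Here $\log\Gamma>4$. Put $d=\lfloor\cE/\log\Gamma\rfloor$ and $m=\lfloor\Gamma/4\rfloor$, so that $1\le d\le p$ and $m\ge\Gamma/8$.

On the grid $\{0,\ldots,m-1\}^d\subset\R^p$, the squared norm takes at most $dm^2\le R^2$ values. Hence some sphere centered at the origin contains at least $m^d/R^2$ grid points. The number of $x\in\mathbb Z^d$ with $\|x\|^2\le d$ is at most
\[
e^{d/2}\Big(\sum_{j\in\mathbb Z}e^{-j^2/2}\Big)^d\le5^d .
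\]
A greedy selection therefore gives $n$ grid points on this sphere with pairwise squared distances greater than $d$, where
\[
n\ge R^{-2}(\Gamma/40)^d\ge R^{-2}\,\Gamma^{-1}e^{\cE}\,e^{-4\cE/\log\Gamma}\ge R^{-3}e^{\omega\cE}.
\]
Let $S$ consist of these points multiplied by $\sqrt{6\cE/d}$. Since $n\le m^d\le e^{\cE}$, the squared distances are at least $6\cE\ge6\log n$. The common norm is at most $m\sqrt{6\cE}\le R\sqrt3/4<R/2$. Finally, $|S+S|\le(2m)^d\le\Gamma^d\le k$.

\emph{Case 2: $\omega=1/40$.} Here $\log\Gamma\le5$, so $\cE\le5p$. By Lemma \ref{caps}(i), a maximal set of unit vectors with pairwise inner products below $1/2$ has at least $(4/3)^{(p-1)/2}\ge e^{p/8}/2$ elements. Take $n=\lfloor e^{\cE/40}/2\rfloor\ge R^{-3}e^{\cE/40}$ of them and multiply them by $R/2$. The squared distances are at least $R^2/4\ge6\log n$, and $|S+S|\le n^2\le k$.
\end{proof}

\end{document}
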